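\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\St}{\mathrm{St}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Critical Detection Rate for Orientation Determination of Cryo-EM Images from Common Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Common-line methods determine the orientations of $K$ cryo-EM images from pairwise measurements of which only a fraction $p$ is correct. Eigenvector and voting methods need $p$ to be at least of order $K^{-1/2}$. We show that, in the standard model with uniformly random outliers, the critical exponent is $2/3$. For $p=K^{-\alpha}$ with $\alpha<2/3$, a search over small blocks of images recovers all orientations in polynomial time, and a polynomially fine angular resolution suffices. For $\alpha>2/3$, no estimator of coordinate degree at most $K^{c}$, where $c=c(\alpha)>0$, does asymptotically better than ignoring the data, even when the correct lines are exact. Recovery remains information-theoretically possible down to $p\sim\log K/K$, and in the intermediate range we give an algorithm with running time $\exp(K^{3\alpha-2+\varepsilon})$.
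\end{abstract}

\section{Introduction}

Cryo-electron microscopy (cryo-EM) reconstructs a molecule from many noisy projections taken in unknown directions. By the Fourier slice theorem, the Fourier transforms of two projections agree along a line. These common lines constrain the orientations, and three of them already fix the relative position of three images up to handedness \cite{vanheel}. At a low signal-to-noise ratio, however, most detected common lines are wrong. A basic question is therefore how small the detection rate $p$ can be before the orientations of $K$ images can no longer be computed.

\textbf{Related work.} In the voting method of \cite{voting}, a correct line is supported by about $p^2K$ triangles. The random matrix analysis of the eigenvector method in \cite{ss} likewise leads to a threshold of order $K^{-1/2}$. The least unsquared deviations (LUD) objective was introduced in \cite{wsw} and minimized directly in \cite{pan}, and algebraic constraints on common lines are studied in \cite{muller}. Zhang, Gou, Liu, Wang and Ye \cite{zhang} accelerate LUD by working on randomly drawn blocks of images, and they bound the time needed to reach a stationary point. Their method builds on ReSync \cite{resync}, which treats measurements of entire relative rotations and is guaranteed to succeed on the complete graph when $p^7\gtrsim\log K/K$. To our knowledge, no efficient common-line algorithm was known to work at $p=K^{-\alpha}$ for any $\alpha>1/2$.

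When entire relative rotations are measured, consistent cycles identify the correct measurements, which gives an information-theoretic threshold of $\log K/K$ \cite{romanov}. Low-degree lower bounds for multi-frequency synchronization place the computational barrier of those models at the spectral threshold \cite{kbk,kunisky,li}. Common lines behave differently: the data on a cycle satisfy no equation, and the barrier turns out to lie polynomially far below the spectral threshold.

\textbf{Motivations.} The synthetic experiments of \cite{zhang} lower the detection rate to $p=0.05$, where the errors of all tested methods rise sharply, and that paper singles out accuracy under heavy noise as an open problem. Its block subproblems suggest a way to study the limit. One may choose a block according to the data, and ask when a small block can certify that its own lines are correct. One may then ask whether anything can be learned once such blocks disappear.

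\textbf{Main contributions.} Write $p=K^{-\alpha}$.
\begin{itemize}
\item For every $\alpha<2/3$, we recover all orientations in polynomial time. For $2/3\le\alpha<1$, the same algorithm runs in subexponential time (Theorem~\ref{thm:rec}).
\item For every $\alpha>2/3$, we prove that estimators of coordinate degree at most $K^{c}$ have vanishing correlation with the true relative orientations. For $\alpha<2/3$, bounded coordinate degree already gives vanishing error. This sharp transition is the main result (Theorem~\ref{thm:low}).
\item With unlimited computation, the threshold for exact recovery is $\log K/K$ (Theorem~\ref{thm:it}). The failure at $K^{-2/3}$ is therefore not caused by a lack of information.
\end{itemize}

The proofs use the planar case of the molecular theorem of rigidity theory \cite{whiteley,jj,kt}. Our uniqueness argument adapts Tanigawa's vertex-removal idea \cite{tanigawa}. The lower bound is set in the estimation framework of \cite{sw}, with the coordinate degree of \cite{hopkins,kunisky}, and proceeds through a dual certificate as in \cite{sohn}. The main new ingredients are the construction of this certificate for singular measurements and the Jacobian estimate behind it.

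\section{Problem formulation}\label{sec:model}

Let $R_1,\dots,R_K$ be independent and uniform in $\mathrm{SO}(3)$. The first two columns of $R_i$ form the \emph{frame} $X_i\in\St=\{X\in\R^{3\times2}:X^TX=I_2\}$, and the third column is the viewing direction $v_i$. We call a pair of images an \emph{edge}. The true common line of the edge $ij$ is the pair of unit vectors $(c_{ij},c_{ji})$ in $\R^2$ with
\begin{equation}\label{eq:cl}
X_ic_{ij}=X_jc_{ji}.
\end{equation}
If $v_i\ne\pm v_j$, this pair is unique up to a simultaneous sign. It thus defines a point $y_{ij}(X)$ of the torus $\T=(S^1\times S^1)/\pm$.

\textbf{Corruption model.} For each edge $e$, independently of everything else, let $\beta_e$ be Bernoulli$(p)$ and let $U_e$ be uniform on $\T$. We observe
\[
Y_e=\begin{cases}y_e(X)&\text{if }\beta_e=1\quad(\text{an inlier}),\\ U_e&\text{if }\beta_e=0\quad(\text{an outlier}).\end{cases}
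\]
This is the model of \cite{ss} and of the synthetic experiments in \cite{zhang}, before the angles are rounded. Rounding is covered by Theorem~\ref{thm:rec}(b).

The goal is to recover the blocks $G_{ij}=X_i^TX_j$ of the Gram matrix. They determine the frames up to one element of $\mathrm O(3)$, that is, up to the unavoidable global rotation and handedness. Note that $\E G_{12}=0$ and $\E\|G_{12}\|_F^2=4/3$.

\textbf{LUD formulation on a block.} For a simple graph $H$ on some of the images, let
\[
f_H(X')=\sum_{ij\in E(H)}\|X'_ic_{ij}-X'_jc_{ji}\|_2,\qquad X'\in\St^{V(H)},
\]
where $(c_{ij},c_{ji})$ now represents the observation $Y_{ij}$. We call $X'$ a \emph{solution} on $H$ if $f_H(X')=0$, and we write $G'_{ij}=X_i'^TX'_j$.

\section{Proposed algorithm}

\subsection{Self-certifying blocks}

A frame has three degrees of freedom, and a common line imposes two constraints. For a partition $\cP$ of $V(H)$, let $e(\cP)$ be the number of edges between different parts. Call $H$ \emph{rigid} if $2e(\cP)\ge3(|\cP|-1)$ for every $\cP$.

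\begin{proposition}\label{prop:cert}
Almost surely, the following holds for every graph $H$ with at least four vertices such that $H-i$ is rigid for each vertex $i$. A solution on $H$ exists if and only if all edges of $H$ are inliers. In that case, every solution satisfies $G'_{ij}=G_{ij}$ for all $i,j\in V(H)$.
\end{proposition}

The proof is in Appendix~\ref{app:cert}. The hypothesis holds for every $3$-connected cubic graph $H$. Indeed, at least three edges of $H$ leave each part of a partition $\cP$ of $V(H)\setminus\{i\}$, and only three edges in total go to $i$. Hence $2e(\cP)\ge3|\cP|-3$.

\subsection{Block search}

Algorithm~\ref{alg} looks for such blocks. Its \emph{exact version} uses $\mathcal N=\St$ and $\tau=0$. Each test is then a system of $O(b)$ equations of degree at most two in $6b$ unknowns, which can be solved with $b^{O(b)}$ operations in the real-number model \cite{bpr}. The total cost is $K^{O(b)}$.

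\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Block search}\label{alg}
\KwIn{Observations $Y$, even block size $b$, candidate set $\mathcal N\subseteq\St$, tolerance $\tau$}
\For{each $3$-connected cubic graph $H$ on $b$ of the images}{
\If{some $X'\in\mathcal N^{V(H)}$ has $f_H(X')\le\tau$}{
Set $\widehat G_{ij}=X_i'^TX'_j$ for all $i,j\in V(H)$\;}}
\end{algorithm}

By Proposition~\ref{prop:cert}, the exact version almost surely never outputs a wrong value. It succeeds once every pair of images lies in a block made of inliers.

\section{Threshold analysis}

\begin{theorem}\label{thm:rec}
Let $p=K^{-\alpha}$ with $\alpha\ge 0$ fixed. Each of the following holds with probability $1-O(1/K)$.
\begin{enumerate}
\item[(a)] If $\alpha<2/3$, the exact version of Algorithm~\ref{alg} with a suitable constant $b=O(1/(2-3\alpha))$ returns every $G_{ij}$, in polynomial time.
\item[(b)] If $\alpha<2/3$ and $a>0$, there is a constant $A=A(\alpha,a)$ with the following property. When all observed angles are perturbed arbitrarily by at most $K^{-A}$, Algorithm~\ref{alg} with suitable parameters returns every $G_{ij}$ to within $K^{-a}$, using polynomially many bit operations.
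\item[(c)] If $2/3\le\alpha<1$ and $0<\varepsilon<3-3\alpha$, the exact version with $b\sim K^{3\alpha-2+\varepsilon}$ returns every $G_{ij}$, in time $\exp(O(b\log K))$.
\end{enumerate}
\end{theorem}

To state the converse, we say that an estimator has \emph{coordinate degree} at most $D$ if it has the form
\begin{equation}\label{eq:deg}
h(Y)=\sum_{|H|\le D}h_H(Y_H).
\end{equation}
Here $H$ ranges over sets of edges, $Y_H=(Y_e)_{e\in H}$, and the $h_H$ are arbitrary bounded measurable functions, with no restriction on their size or their cost of evaluation. The class contains the entries of all degree-$D$ polynomials in the common-lines matrix of \cite{ss}, their higher-frequency analogues, and vote counts. It also contains every weighted sum of the outputs of an arbitrary solver run on blocks with at most $D$ lines. Let
\[
\mathrm{MMSE}_D=\inf\ \E\|h(Y)-G_{12}\|_F^2,
\]
where the infimum is over matrix-valued estimators of coordinate degree at most $D$. The estimator $h=0$ has error $4/3$.

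\begin{theorem}\label{thm:low}
Let $p=K^{-\alpha}$ with $\alpha\ge0$ fixed.
\begin{enumerate}
\item[(a)] If $\delta=\alpha-2/3>0$, there is $c=c(\alpha)>0$ such that, for all large $K$ and all $D\le K^c$,
\[
\mathrm{MMSE}_D\ge\tfrac43-4K^{-\delta/2}.
\]
More generally, let $x=x(X_1,X_2)$ satisfy $|x|\le1$ and $\E[x\mid X_2]=0$. Then every real $h$ of coordinate degree at most $K^c$ satisfies $(\E[xh(Y)])^2\le K^{-\delta/2}\,\E[h(Y)^2]$.
\item[(b)] If $\alpha<2/3$, there is a constant $D=D(\alpha)$ such that $\mathrm{MMSE}_D\to0$.
\end{enumerate}
\end{theorem}

Rounding the observations one at a time preserves the form \eqref{eq:deg}, so part (a) holds at every angular resolution.

\begin{theorem}\label{thm:it}
Fix $\varepsilon>0$. If $p\ge(1+\varepsilon)\log K/K$, an exhaustive search recovers all $G_{ij}$ exactly with probability tending to one. If $p\le(1-\varepsilon)\log K/K$, every estimator does so with probability tending to zero.
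\end{theorem}

Here is the idea behind Theorem~\ref{thm:low}(a). A pattern with $m$ edges and $n$ images besides $1$ and $2$ occurs about $K^np^m$ times among the inliers. If $m\ge3n/2$, it is rare. If $m<3n/2$, it may be abundant, but it is flexible, so outliers can imitate some of its lines. We show that this imitation gains a further factor of nearly $p^{3n/2-m}$. Every pattern then contributes roughly $(Kp^{3/2})^n$ at most. The difficulty is that the law of the inlier data can be singular, and its density can be unbounded when it exists. The lines to be imitated must therefore be chosen according to the configuration.

The proofs of Theorems~\ref{thm:rec}, \ref{thm:low} and \ref{thm:it} are in Appendices~\ref{app:rec}, \ref{app:low} and \ref{app:it}.

\section{Conclusion and Limitations}

In the random corruption model, orientations can be computed efficiently at detection rates polynomially smaller than $K^{-1/2}$. Small self-certifying blocks work for all $\alpha<2/3$, low coordinate degree estimators fail for all $\alpha>2/3$, and the information persists down to $p\sim\log K/K$.

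These are asymptotic results, and Algorithm~\ref{alg} is not proposed as a practical solver. The exponents of its running time and of the resolution it requires are large, and we claim no improvement at a fixed resolution such as the $360$ rays used in \cite{zhang}. Theorem~\ref{thm:low}(a) is unconditional for the class \eqref{eq:deg}, but for general polynomial-time algorithms it is evidence of hardness and not a proof. We have not determined whether $c$ can be taken arbitrarily close to $3\alpha-2$, which would match Theorem~\ref{thm:rec}(c).

\begin{thebibliography}{99}\small
\bibitem{bpr} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{boll} B. Bollob\'as. \emph{Random Graphs}, 2nd ed. Cambridge University Press, 2001.
\bibitem{bg} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7:345--356, 1973.
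\bibitem{cunn} W. H. Cunningham. Optimal attack and reinforcement of a network. \emph{J. ACM}, 32:549--561, 1985.
\bibitem{fknp} K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.}, 194:475--495, 2021.
\bibitem{hopkins} S. B. Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem{jj} B. Jackson and T. Jord\'an. Pin-collinear body-and-pin frameworks and the molecular conjecture. \emph{Discrete Comput. Geom.}, 40:258--278, 2008.
\bibitem{kt} N. Katoh and S. Tanigawa. A proof of the molecular conjecture. \emph{Discrete Comput. Geom.}, 45:647--700, 2011.
\bibitem{kbk} A. Kireeva, A. S. Bandeira and D. Kunisky. Computational lower bounds for multi-frequency group synchronization. arXiv:2406.03424.
\bibitem{kunisky} D. Kunisky. Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models. arXiv:2412.21155.
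\bibitem{li} Z. Li. Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522.
\bibitem{resync} H. Liu, X. Li and A. M.-C. So. ReSync: Riemannian subgradient-based robust rotation synchronization. arXiv:2305.15136.
\bibitem{milnor} J. Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.}, 15:275--280, 1964.
\bibitem{muller} T. Muller, A. L. Duncan, E. J. Verbeke and J. Kileel. Algebraic constraints and algorithms for common lines in cryo-EM. arXiv:2403.16879.
\bibitem{pan} H. Pan, J. Lu, Y.-W. Wen, C. Xu and T. Zeng. Orientation estimation of cryo-EM images using projected gradient descent method. \emph{Inverse Problems}, 39:045002, 2023.
\bibitem{romanov} E. Romanov and M. Gavish. The noise-sensitivity phase transition in spectral group synchronization over compact groups. arXiv:1803.03287.
\bibitem{sw} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50:1833--1858, 2022.
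\bibitem{voting} A. Singer, R. R. Coifman, F. J. Sigworth, D. W. Chester and Y. Shkolnisky. Detecting consistent common lines in cryo-EM by voting. \emph{J. Struct. Biol.}, 169:312--322, 2010.
\bibitem{ss} A. Singer and Y. Shkolnisky. Three-dimensional structure determination from common lines in cryo-EM by eigenvectors and semidefinite programming. \emph{SIAM J. Imaging Sci.}, 4:543--572, 2011.
\bibitem{sohn} Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In \emph{Proc. STOC}, 2025.
\bibitem{tanigawa} S. Tanigawa. Sufficient conditions for the global rigidity of graphs. \emph{J. Combin. Theory Ser. B}, 113:123--140, 2015.
\bibitem{vanheel} M. van Heel. Angular reconstitution: a posteriori assignment of projection directions for 3D reconstruction. \emph{Ultramicroscopy}, 21:111--123, 1987.
\bibitem{wsw} L. Wang, A. Singer and Z. Wen. Orientation determination of cryo-EM images using least unsquared deviations. \emph{SIAM J. Imaging Sci.}, 6:2450--2483, 2013.
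\bibitem{whiteley} W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. \emph{Discrete Comput. Geom.}, 4:75--95, 1989.
\bibitem{yc} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\bibitem{zhang} W. Zhang, R. Gou, H. Liu, Z. Wang and Y. Ye. Orientation determination of cryo-EM images using block stochastic Riemannian subgradient methods. arXiv:2411.14021.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:cert}}\label{app:cert}

We start with the differential of the common lines. Let frame $i$ rotate with angular velocity $\omega_i\in\R^3$, and let $s,s'$ be the resulting angular speeds of $c_{ij},c_{ji}$. Differentiating \eqref{eq:cl} shows that $\omega_i-\omega_j+sv_i-s'v_j$ is parallel to $v_i\times v_j$. Hence
\begin{equation}\label{eq:diff}
\begin{pmatrix}\langle\omega_i-\omega_j,v_i\rangle\\ \langle\omega_i-\omega_j,v_j\rangle\end{pmatrix}
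=\begin{pmatrix}1&\langle v_i,v_j\rangle\\ \langle v_i,v_j\rangle&1\end{pmatrix}
\begin{pmatrix}-s\\ s'\end{pmatrix}.
\end{equation}
The $2\times2$ matrix has determinant in $(0,1]$ when $v_i\neq\pm v_j$.

Let $A_H(v)$ be the matrix with two rows per edge of $H$ that maps $\omega$ to the left sides of \eqref{eq:diff}. It is defined for arbitrary $v_i\in\R^3$. If the $v_i$ are read as homogeneous coordinates of lines in the plane, then $A_H(v)$ is the rigidity matrix of these lines, with lines $i$ and $j$ pinned at their intersection for each edge $ij$. The planar molecular theorem gives its rank.

\begin{theorem}[Jackson and Jord\'an \cite{jj}; see also \cite{whiteley,kt}]\label{thm:jj}
For a simple graph $H$ and generic $v$, the rank of $A_H(v)$ is
\[
r(H)=\min_{\cP}\big\{2e(\cP)+3(|V(H)|-|\cP|)\big\}.
\]
\end{theorem}

Thus $r(H)=3|V(H)|-3$ if $H$ is rigid. Call a multigraph \emph{sparse} if every nonempty vertex set $S$ spans $e(S)\le\frac32(|S|-1)$ edges. A sparse multigraph is simple and has $r(H)=2|E(H)|$.

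Write $\td(z)$ for the transcendence degree over $\mathbb Q$ of the coordinates of $z$. It is at most the dimension of any semialgebraic set defined over $\mathbb Q$ that contains $z$. Almost surely $(X,U)$ is generic, meaning that $\td(X,U)=3K+2\binom K2$, and we assume this below. The transcendence degree of the data then equals the rank of their differential. So if $H$ has $k$ outliers and inlier subgraph $H_{\rm in}$, then
\begin{equation}\label{eq:td}
\td(Y_H)=2k+r(H_{\rm in})\ge r(H).
\end{equation}

\begin{lemma}\label{lem:dim}
If $H$ has $n$ vertices, every solution $X'$ on $H$ satisfies $\td(G',Y_H)\le3n-3$. In particular, if $H$ is rigid, then $G'$ is algebraic over $\mathbb Q(Y_H)$.
\end{lemma}

\begin{proof}
Call an edge $ij$ flat if $X'_i$ and $X'_j$ span the same plane. Suppose that the flat edges contain a cycle of length $k$. Its data are described by $k$ points on a circle and $k$ frames of one plane, modulo a common rotation, so they have transcendence degree at most $2k-1$. A cycle is sparse, so this contradicts \eqref{eq:td}.

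The flat edges therefore form a forest, say with $k$ edges. Rotate $X'$ so that one frame is the standard one. The configurations with these flat edges have dimension $3n-3-2k$. Given such a configuration, each flat edge leaves one parameter of the data free, and the other edges leave none. Hence $\td(X',Y_H)\le3n-3-k$. The last claim follows from \eqref{eq:td}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $n=|V(H)|$. The hypothesis implies that $H$ is connected with minimum degree at least two.

Suppose that $ij$ is an outlier, and let $ik$ be another edge at $i$. Attaching the pendant edge $ik$ to $H-i$ gives a graph of rank $3n-4$. The outlier adds two to the transcendence degree, so $\td(Y_H)\ge3n-2$. By Lemma~\ref{lem:dim}, there is no solution.

Now suppose that all edges are inliers. Then $X$ is a solution. Let $X'$ be any solution, fix $i$, and let $j\ne k$ be neighbors of $i$. By Lemma~\ref{lem:dim} applied to $H-i$, the matrix $G'_{jk}$ is algebraic over the field $\mathbb F$ generated by the true frames other than $X_i$. Equation \eqref{eq:cl} gives
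\[
c_{ji}^TG'_{jk}c_{ki}=\langle c_{ij},c_{ik}\rangle=c_{ji}^TG_{jk}c_{ki}.
\]
The vector $v_i$ is parallel to $X_jc_{ji}\times X_kc_{ki}\neq0$. Hence $(c_{ji},c_{ki})\in S^1\times S^1$ has transcendence degree two over $\mathbb F$, and it satisfies no nonzero bilinear equation with coefficients algebraic over $\mathbb F$. Therefore $G'_{jk}=G_{jk}$.

It follows that some $Q_i\in\mathrm O(3)$ satisfies $X'_j=Q_iX_j$ for all neighbors $j$ of $i$. Since $c_{ij}$ and $c_{ik}$ are linearly independent, \eqref{eq:cl} also gives $X'_i=Q_iX_i$. For adjacent $i$ and $j$, the matrices $Q_i$ and $Q_j$ agree on two distinct planes, so they are equal. As $H$ is connected, all $Q_i$ coincide.
\end{proof}

\section{Proof of Theorem~\ref{thm:rec}}\label{app:rec}

A random subset $H$ of a finite set $\Omega$ is \emph{$q$-spread} if $\PP(S\subseteq H)\le q^{|S|}$ for all $S\subseteq\Omega$.

\begin{theorem}[\cite{fknp}]\label{thm:spread}
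There is an absolute constant $C$ with the following property. If $H$ is $q$-spread and each element of $\Omega$ is retained independently with probability at least $Cq\log|\Omega|$, then the retained set contains a possible value of $H$ with probability at least $1/2$.
\end{theorem}

\begin{lemma}\label{lem:spread}
Let $H_0$ be a $\kappa$-spread random graph on $b$ labeled vertices. Suppose that $H_0$ is always cubic and $3$-connected, and that two fixed roots are always at distance at least $\ell>3$. Map the roots to two given images, and map the other vertices to the remaining images by a uniform random injection. The resulting graph $H$ is $q$-spread with $q=\kappa(b/K)^{2/3-2/\ell}$.
\end{lemma}

\begin{proof}
Let $S$ be contained in a possible value of $H$. Consider a component of $S$ with $s$ edges and $u$ vertices other than the roots.
\begin{itemize}
\item If it contains no root, then $2s\le3u$.
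\item If it contains one root, at least three edges of $H$ leave its vertex set, so $2s\le3(u+1)-3$.
\item If it contains both roots, then $s\ge\ell$ and $2s\le3(u+2)$.
\end{itemize}
In all cases $u\ge(2/3-2/\ell)s$. The injection therefore covers the vertices of $S$ with probability at most $(b/K)^{(2/3-2/\ell)|S|}$. Given the injection, the edges of $S$ are present with probability at most $\kappa^{|S|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
The inlier graph contains a union of $\lceil3\log_2K\rceil$ independent random graphs, each with edge probability $p/\lceil3\log_2K\rceil$. Suppose that $p/q$ is at least a positive power of $K$. By Theorem~\ref{thm:spread} and Lemma~\ref{lem:spread}, a given pair of images then lies in an inlier block except with probability $K^{-3}$. By a union bound and Proposition~\ref{prop:cert}, the exact algorithm succeeds with probability $1-O(1/K)$. It remains to choose $H_0$.

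(a) Let $\ell$ be the least integer above $2/(2/3-\alpha)$. Take for $H_0$ the prism over a cycle of length $2\ell$, with roots opposite each other on the cycle. Then $b=4\ell$, $\kappa=1$ and $q=O(K^{-2/3+2/\ell})$, as required.

(c) Fix $\ell>6/\varepsilon$. Take a random pairing of $3b$ half-edges, three at each vertex. Condition on the graph being simple and $3$-connected, with roots at distance at least $\ell$. The probability of this event stays bounded away from zero as $b\to\infty$ \cite{boll}. Before conditioning, $s$ given edges are present with probability at most
\[
\frac{9^s}{(3b-1)(3b-3)\cdots(3b-2s+1)}\le\Big(\frac{6\mathrm e}{b}\Big)^s.
\]
Thus $\kappa=O(1/b)$ and $q=O(b^{-1/3}K^{-2/3+2/\ell})=O(K^{-\alpha-\varepsilon/3+2/\ell})$, as required.

(b) Take $b$ as in (a). Fix one of the finitely many types of block $H$, together with a set $B$ of its edges to be the outliers. Its data are a semialgebraic function of a point $z$ in the compact manifold $\St^b\times\T^B$. Let $Z$ be the closure of the set of $z$ at which two planes coincide or the conclusion of Proposition~\ref{prop:cert} fails. This is a semialgebraic set of positive codimension, so its $t$-neighborhood has measure $O(t)$ \cite{yc}.

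Let $\psi(t)$ be the minimum of $f_H(X')$ over all $z$ with $\operatorname{dist}(z,Z)\ge t$ and all $X'$. When $B=\emptyset$, restrict the minimum to $X'$ with $\max_{i,j}\|G'_{ij}-G_{ij}\|_F\ge t$. By compactness, $\psi(t)>0$. Since $\psi$ is semialgebraic, there is $\nu$ such that $\psi(t)\ge t^\nu$ for all small $t$ and all types.

Set $t=K^{-a-b-1}$. With probability $1-O(1/K)$, each of the $O(K^b)$ blocks is at distance at least $t$ from its set $Z$. Take $K^{-A}=t^{\nu+1}$ and $\tau=t^\nu/2$, and let $\mathcal N$ be a $t^{\nu+1}$-net of polynomial size. The function $f_H$ is $O(1)$-Lipschitz in the frames and in the data, so every inlier block is accepted. Conversely, any accepted $X'$ has $f_H(X')<t^\nu$ on the unperturbed data. Its block therefore has no outliers, and its Gram blocks have error below $t$. These margins allow all computations to be done with $O(\log K)$ bits.
\end{proof}

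\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

Until the proof of part (b), fix $\alpha>2/3$ and put
\[
\delta=\alpha-\tfrac23,\qquad\theta=\tfrac{2}{3\alpha}\in(0,1).
\]
We take $K$ large enough that $p\le1/2$. The letter $C$ denotes a constant that depends only on $\alpha$ and may change from line to line.

In the next three subsections we fix a nonempty set $V_0$ of \emph{frozen} images and a set $N$ of $m\ge1$ edges. Let $W$ be the set of endpoints of $N$ outside $V_0$. We assume that every vertex of $W$ is joined to $V_0$ by a path in $N$, so that $|W|\le m$. We write $\E_0$ for expectation conditional on the frozen frames. Merging $V_0$ into one vertex $o$ turns $N$ into a connected multigraph on $W\cup\{o\}$, possibly with loops at $o$.

\subsection{Decomposition into sparse layers}

A \emph{split} refines a partition of $W\cup\{o\}$ by replacing one part with parts $Z_0,\dots,Z_r$, where $r\ge1$ and $o\notin Z_1\cup\dots\cup Z_r$. We call $Z_1,\dots,Z_r$ its \emph{free} parts. The \emph{graph of the split} has vertices $Z_0,\dots,Z_r$, and one edge for each edge of $N$ that joins two of them.

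\begin{lemma}\label{lem:layers}
There are partitions $\cP_0,\dots,\cP_t$, with $\cP_0$ trivial and each $\cP_k$ obtained from $\cP_{k-1}$ by a split, and numbers $\frac12\ge\eta_1\ge\dots\ge\eta_t>0$, with the following properties. The graph of split $k$ is sparse, and each free part has degree at most $1/\eta_k$ in it. If this graph has $e_k$ edges, then
\begin{equation}\label{eq:gain}
m+\sum_{k=1}^t\eta_ke_k\ge\tfrac32|W|.
\end{equation}
\end{lemma}

\begin{proof}
The \emph{strength} \cite{cunn} of a vertex set $Z$ with $|Z|\ge2$ is the minimum of $e(\cQ)/(|\cQ|-1)$ over partitions $\cQ$ of $Z$ with at least two parts. Singletons have infinite strength. By connectivity, the whole vertex set has strength at least one.

Start from the trivial partition. While some part has strength below $3/2$, choose a part $Z$ of least strength $\rho$, and replace it by a minimizing partition $\cQ$. Every part of $\cQ$ has strength at least $\rho$, since otherwise refining that part would lower the ratio. The successive values of $\rho$ are therefore nondecreasing and lie in $[1,3/2)$. Assign to this step the number $\eta=\frac3{2\rho}-1$, so that
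\[
(1+\eta)\,e(\cQ)=\tfrac32(|\cQ|-1).
\]
When the process stops, each part $Z$ spans at least $\frac32(|Z|-1)$ edges. Summing these relations gives $m+\sum\eta\,e(\cQ)\ge\frac32|W|$.

It remains to carry out the passage from $Z$ to $\cQ$ by splits that are admissible for this $\eta$. Let $\Sigma$ be the loopless multigraph on the parts of $\cQ$. It satisfies
\begin{equation}\label{eq:arb}
e(S)\le\rho(|S|-1)\quad\text{for every nonempty vertex set }S.
\end{equation}
Indeed, equality holds for the whole vertex set, and merging a proper subset that violates \eqref{eq:arb} would lower the ratio. Choose a vertex $z$ of $\Sigma$, taking the one that contains $o$ if $o\in Z$.

Suppose that $\Sigma$ has $n+1\ge2$ vertices and $e$ edges. Using only \eqref{eq:arb}, we find a proper subset $S\ni z$ such that all vertices outside $S$ have degree at most $1/\eta$, and contracting $S$ gives a sparse graph. This defines a split in which $Z_0$ is the union of the members of $S$. We then repeat with $\Sigma[S]$ until only $z$ remains.

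If some vertex other than $z$ has degree at most one, let $S$ be its complement. Otherwise, let $S_0$ consist of $z$ and the $d$ other vertices of degree above $1/\eta$. Counting degrees gives
\[
d\,\frac{6(\rho-1)}{3-2\rho}=d\Big(\frac1\eta-2\Big)\le2e-2n\le2(\rho-1)n,
\]
and the first inequality is strict if $d>0$. Whether or not $d=0$, it follows that $3d<(3-2\rho)n\le3n-2e$. Put $\chi(S)=3|S|-2e(S)$. Then
\[
\chi(S_0)\le3d+3<\chi(V(\Sigma)).
\]
So a set $S\supseteq S_0$ that minimizes $\chi$ is proper. For every $S'$ disjoint from $S$, minimality gives $2(e(S\cup S')-e(S))\le3|S'|$. This is sparsity for the sets that contain the contracted vertex, and \eqref{eq:arb} gives it for the other sets.
\end{proof}

\subsection{Negative moments of the Jacobians}

For a matrix $A$ with $s$ rows, put $\Delta(A)=\det(AA^T)^{1/2}$, with $\Delta(A)=1$ if $s=0$. Then
\begin{equation}\label{eq:vol}
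\Delta(AM)\le\|M\|^s\Delta(A).
\end{equation}
For split $k$, let $A_k$ be the $2e_k\times3r$ matrix given by the left sides of \eqref{eq:diff} for the edges of the split, when each free part has one angular velocity and $Z_0$ is at rest. Each row uses the direction $v_i$ of an actual endpoint $i$. Write $\Delta_k=\Delta(A_k)$.

\begin{lemma}\label{lem:mom}
For all values of the frozen frames,
\[
\E_0\prod_{k=1}^t\Delta_k^{-\theta\eta_k}\le(2m)^{Cm}.
\]
\end{lemma}

\begin{proof}
Let $\epsilon=1/(10m)$ and $\mathcal B=\{M\in\R^{3\times3}:\|M-I\|\le\epsilon\}$. If all directions in $A_k$ are multiplied by the same matrix $M$, then $A_k$ is multiplied on the right by $I\otimes M^T$. For $M\in\mathcal B$, by \eqref{eq:vol}, this changes $\Delta_k$ by a factor bounded above and below by absolute constants. The same is true when the vectors $Mv_i$ are rescaled to unit length.

\emph{Step 1: one split.} Consider a split with parts $Z_0,\dots,Z_r$, with $e$ edges and exponent $\eta$, and fix arbitrary unit vectors $v_i$. Let $\Phi(M_0,\dots,M_r)$ be the value of $\Delta$ for this split after $v_i$ is replaced by $M_av_i$ for all $i\in Z_a$. We claim that, for independent uniform $M_1,\dots,M_r\in\mathcal B$,
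\begin{equation}\label{eq:one}
\E\,\Phi(I,M_1,\dots,M_r)^{-\theta\eta}\le(2m)^{C(e+r)}.
\end{equation}

We may assume $e\ge1$. Each $2e\times2e$ minor of the matrix is a polynomial of total degree at most $2e$ in $(M_0,\dots,M_r)$. Its degree in $M_a$ is at most the degree of $Z_a$ in the graph of the split, which is at most $1/\eta$ for $a\ge1$.

First we find a point where some minor is not too small. There is a unit vector $w$ with $|\langle w,v_i\rangle|\ge1/(4m)$ for all of the at most $2m$ endpoints $i$, because a random unit vector fails with probability at most $1/2$. Take $M_a^*=z_aw^T$ with $z_a\in\R^3$. Up to the row factors $\langle w,v_i\rangle$, the matrix becomes the rigidity matrix of the graph of the split at $(z_a)$, with the columns of $Z_0$ deleted. Deleting these columns preserves the rank, since constant $\omega$ lie in the kernel.

By sparsity and Theorem~\ref{thm:jj}, some $2e\times2e$ minor of this rigidity matrix is a nonzero integer polynomial in $(z_a)$ of degree $2e$. It has absolute value at least one at some point with all $z_a\in\{0,\dots,2e\}^3$. The corresponding minor at $M^*$ has absolute value at least $(4m)^{-2e}$, and $\|M_a^*-I\|\le5m$.

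Restrict this minor to the line $M_a=I+s(M_a^*-I)$. Chebyshev's bound says that a polynomial $g$ of degree at most $2e$ satisfies $|g(1)|\le(2/s_0)^{2e}\max_{|s|\le s_0}|g(s)|$ for $0<s_0\le1$. With $s_0=\epsilon/(15m)$, we obtain a point with all $\|M_a-I\|\le\epsilon/3$ and $\Phi\ge(2m)^{-Ce}$. Replacing every $M_a$ by $M_0^{-1}M_a\in\mathcal B$ changes $\Phi$ by a bounded factor. By the Cauchy--Binet formula, $\Phi^2$ is a sum of at most $8^r$ squared minors. So, with $M_0=I$, some minor $\mu$ satisfies
\[
\sup_{\mathcal B^r}|\mu|\ge(2m)^{-C(e+r)}.
\]

The Remez inequality of \cite{bg} states that a nonzero polynomial $g$ of degree at most $d$, evaluated at a uniform point of a convex body in $\R^n$, satisfies $\PP(|g|\le s\sup|g|)\le4ns^{1/d}$ for $0<s\le1$. Since $\theta<1$, every polynomial on $\mathcal B$ of degree at most $1/\eta$ therefore satisfies
\[
\E|g|^{-\theta\eta}\le C\big(\sup\nolimits_{\mathcal B}|g|\big)^{-\theta\eta}.
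\]
Apply this to $\mu$ in $M_1,\dots,M_r$ in turn. Each time, bound the supremum from below by fixing $M_a$ at its value in a maximizer of $|\mu|$. This gives $\E|\mu|^{-\theta\eta}\le C^r(\sup|\mu|)^{-\theta\eta}$. Since $\Phi\ge|\mu|$, \eqref{eq:one} follows.

\emph{Step 2: all splits.} Let $I_k=\E_0\prod_{j\ge k}\Delta_j^{-\theta\eta_j}$, so that $I_{t+1}=1$. In each free part $Z_a$ of split $k$, replace $v_i$ by $M_av_i/\|M_av_i\|$, where $M_a\in\mathcal B$. Only vertices of $W$ move. On each sphere, this diffeomorphism has Jacobian $\det M_a/\|M_av_i\|^3=1+O(1/m)$. So it changes the joint density of the directions by a bounded factor.

Every later split takes place inside a single part of $\cP_k$, and all directions in that part undergo the same linear map. Hence $\prod_{j>k}\Delta_j^{-\theta\eta_j}$ changes by a factor $(1+O(1/m))^{O(\sum_je_j)}$, which is also bounded. Averaging over the $M_a$ and using \eqref{eq:one}, we get
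\[
I_k\le(2m)^{C(e_k+r_k)}I_{k+1},
\]
where $r_k\ge1$ is the number of free parts of split $k$. Finally, $\sum_ke_k\le m$ and $\sum_kr_k\le|W|\le m$.
\end{proof}

\subsection{Imitation of inliers by outliers}

\begin{proposition}\label{prop:imit}
There are sets $J_0,\dots,J_t\subseteq N$, with $t\le m$, and nonnegative functions $L_\ell(X_{V_0\cup W},U_{J_\ell})$ with the following properties, for almost all values of the frozen frames. For every bounded measurable $h$,
\begin{equation}\label{eq:imit}
\E_0\,h(y_N(X))=\sum_{\ell=0}^t\E_0\big[L_\ell\,h\big(y_{N\setminus J_\ell}(X),U_{J_\ell}\big)\big].
\end{equation}
Moreover, for every $\ell$,
\begin{equation}\label{eq:cost}
p^{m+|J_\ell|}\,\E_0L_\ell^2\le(2m)^{Cm}K^{-\delta m-|W|}.
\end{equation}
\end{proposition}

\begin{proof}
Take the partitions of Lemma~\ref{lem:layers}, and let $J_\ell$ be the set of edges between different parts of $\cP_\ell$. Then $|J_\ell|=e_1+\dots+e_\ell$. Let $\mathcal G_\ell=\mathrm{SO}(3)^{|\cP_\ell|-1}$ act on the frames by applying one rotation to each part that does not contain $o$. This action preserves the conditional law of $X$ and the lines $y_{N\setminus J_\ell}(X)$.

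Use angular velocities and angles as orthonormal coordinates. Let $\mathrm{Jac}_\ell(X)$ be $\Delta$ of the differential of $\gamma\mapsto y_{J_\ell}(\gamma X)$ at the identity. The same quantity at a general $\gamma$ is $\mathrm{Jac}_\ell(\gamma X)$.

\emph{Step 1: the Jacobian.} By \eqref{eq:diff}, $\mathrm{Jac}_\ell\ge\Delta(A)$, where $A$ expresses the left sides of \eqref{eq:diff} on $J_\ell$ in terms of the velocities of the parts. Introduce one increment in $\R^3$ for each free part of splits $1,\dots,\ell$. Give each part of $\cP_\ell$ the sum of the increments of the free parts that contain it. This linear substitution has norm at most $m$.

The rows of split $k$ do not depend on the increments of earlier splits, and they depend on the increments of split $k$ through $A_k$. The new matrix is thus block triangular. Its $\Delta$ is a product of successive distances of rows to the span of the preceding rows. Taking the splits in reverse order shows that this product is at least $\prod_{k\le\ell}\Delta_k$. By \eqref{eq:vol},
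\begin{equation}\label{eq:jac}
\mathrm{Jac}_\ell\ge m^{-2m}\prod_{k\le\ell}\Delta_k.
\end{equation}

\emph{Step 2: the choice of lines.} Discard the null set on which two planes coincide or some $\Delta_k$ vanishes. Put
\[
\pi_\ell=\prod_{k\le\ell}\frac{p^{e_k}}{\Delta_k},\qquad\pi_0=1,
\]
and let $\mathcal E_\ell$ be the event that $\ell$ is the least index minimizing $\pi_\ell$. Let $\lambda_0=1$, $\lambda_k=\theta\eta_k$ and $\lambda_{t+1}=0$. The numbers $\lambda_\ell-\lambda_{\ell+1}$ are nonnegative and sum to one. Hence
\[
\min_\ell\pi_\ell\le\prod_{\ell=0}^t\pi_\ell^{\lambda_\ell-\lambda_{\ell+1}}=\prod_{k=1}^t\Big(\frac{p^{e_k}}{\Delta_k}\Big)^{\theta\eta_k}.
\]
Lemma~\ref{lem:mom} and \eqref{eq:gain} now give
\begin{equation}\label{eq:min}
p^m\,\E_0\min_\ell\pi_\ell\le(2m)^{Cm}p^{(1-\theta)m}p^{3\theta|W|/2}=(2m)^{Cm}K^{-\delta m-|W|}.
\end{equation}

\emph{Step 3: the densities.} Fix $X$, and push the measure $\one\{\gamma X\in\mathcal E_\ell\}\,d\gamma$ forward under $\gamma\mapsto y_{J_\ell}(\gamma X)$, where $d\gamma$ is Haar probability measure. By \eqref{eq:jac}, the map is a submersion wherever the indicator is nonzero. By the coarea formula, the image has density
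\[
L_\ell(X,u)=\frac{\operatorname{vol}\T^{J_\ell}}{\operatorname{vol}\mathcal G_\ell}\int_{\mathcal F_u}\frac{d\mathcal H^d(\gamma)}{\mathrm{Jac}_\ell(\gamma X)},
\qquad\mathcal F_u=\{\gamma:\gamma X\in\mathcal E_\ell,\ y_{J_\ell}(\gamma X)=u\},
\]
with respect to the uniform law. Here $\mathcal H^d$ is Hausdorff measure of dimension $d=\dim\mathcal G_\ell-2|J_\ell|$. For $\ell=0$, this means $L_0=\one_{\mathcal E_0}$. To obtain \eqref{eq:imit}, split its left side according to the events $\mathcal E_\ell$, replace $X$ by $\gamma X$ in the $\ell$th term, and average over $\gamma$.

We claim that $\mathcal H^d(\mathcal F_u)\le C^m$. By \eqref{eq:cl}, $\mathcal F_u$ lies in a real algebraic subset of $[-1,1]^n$, with $n\le9m$, that is cut out by equations of degree at most two. Near the points of $\mathcal F_u$, this set is a $d$-dimensional manifold. The volume of that manifold is at most the sum of the volumes of its projections onto the at most $2^n$ coordinate $d$-planes, counted with multiplicity. By Sard's theorem, for almost every point of such a plane, the preimages on the manifold are isolated solutions of a system of equations of degree at most two. There are at most $3^n$ of them \cite{milnor}. The volume is therefore at most $12^n$, which proves the claim.

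The Cauchy--Schwarz inequality on $\mathcal F_u$, the coarea formula and the invariance of the law of $X$ give
\[
\E_0L_\ell^2\le C^m\,\E_0\big[\one_{\mathcal E_\ell}/\mathrm{Jac}_\ell\big].
\]
By \eqref{eq:jac}, it follows that $p^{|J_\ell|}\E_0L_\ell^2\le(2m)^{Cm}\E_0[\one_{\mathcal E_\ell}\pi_\ell]$. Together with \eqref{eq:min}, this proves \eqref{eq:cost}.
\end{proof}

\subsection{Construction of the dual certificate}

Let $x$ be as in Theorem~\ref{thm:low}(a). We construct a random variable $u=u(X,\beta,U)$ of small norm with $\E[uh(Y)]=\E[xh(Y)]$ for all $h$ of coordinate degree at most $D$.

Call a bounded function $h_H$ on $\T^H$ \emph{centered} if its integral in each variable vanishes for all values of the other variables. In each variable, a function is the sum of its mean and a part with mean zero. Expanding in this way writes \eqref{eq:deg}, at every point, as a sum of centered functions $h_H$ with $|H|\le D$. It is enough to consider these.

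A \emph{term} is a triple $T=(F,J,g)$, where $F$ and $J$ are disjoint sets of edges and $g=g(X,U_J)$ is square integrable. Its \emph{support} is $F\cup J$. Define
\[
\Lambda_T(h_H)=\one\{F\cup J\subseteq H\}\,p^{|H|}\,\E\big[g\,h_H\big(y_{H\setminus J}(X),U_J\big)\big]
\]
and
\[
u_T=g^\circ\prod_{e\in F}\frac{\beta_e-p}{1-p}\prod_{e\in J}\frac{p(1-\beta_e)}{1-p},
\]
where $g^\circ$ is the orthogonal projection of $g$ onto the functions with mean zero in each $U_e$, $e\in J$.

\begin{lemma}\label{lem:rep}
For every centered $h_H$, we have $\E[u_Th_H(Y_H)]=\Lambda_T(h_H)$. Moreover,
\[
\E u_T^2\le2^{|F|+|J|}p^{|F|+2|J|}\,\E g^2,
\]
and $u_T$ and $u_{T'}$ are orthogonal when $T$ and $T'$ have different supports.
\end{lemma}

\begin{proof}
For every edge $e$ of the support, $u_T$ has mean zero in $(\beta_e,U_e)$ when all other variables are fixed. This proves the orthogonality, and also the identity when $F\cup J\not\subseteq H$.

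Otherwise, condition on $X$ and integrate one edge at a time. For $e\in H\setminus J$, the case $\beta_e=0$ contributes nothing because $h_H$ is centered, and the case $\beta_e=1$ gives a factor $p$ with $Y_e=y_e(X)$. For $e\in J$, only $\beta_e=0$ contributes, and it gives a factor $p$ with $Y_e=U_e$. Since $h_H$ is centered, $g^\circ$ may then be replaced by $g$. For the norm, the factors attached to $F$ and $J$ have second moments $p/(1-p)$ and $p^2/(1-p)$, respectively.
\end{proof}

For a set $A$ of edges disjoint from the support of $T$, write $T+A=(F\cup A,J,g)$. Then $\Lambda_{T+A}(h_H)=\one\{A\subseteq H\}\Lambda_T(h_H)$. For any set $\mathcal A$ of such edges, inclusion--exclusion gives
\begin{equation}\label{eq:ie}
\sum_{A\subseteq\mathcal A}(-1)^{|A|}\Lambda_{T+A}(h_H)=\one\{H\cap\mathcal A=\emptyset\}\,\Lambda_T(h_H).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:low}(a)]
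An \emph{active term} is a term $(F,J,g)$ together with a frozen set $V_0\supseteq\{1,2\}$ and a nonempty set $N\subseteq F$ such that:
\begin{itemize}
\item $g$ depends only on $X_{V_0}$ and $U_J$;
\item all edges of $(F\setminus N)\cup J$ lie inside $V_0$;
\item every endpoint of $N$ outside $V_0$ is joined to $V_0$ by a path in $N$.
\end{itemize}

\emph{Initial step.} Let $T_*=(\emptyset,\emptyset,x)$, so that $\E[xh_H(Y_H)]=\Lambda_{T_*}(h_H)$. This vanishes if $H$ has no edge at image $1$, because $\E[x\mid X_2]=0$. By \eqref{eq:ie}, $\Lambda_{T_*}$ is therefore a signed sum of the $\Lambda_{T_*+A}$ over nonempty sets $A$ of edges at image $1$. Each $T_*+A$ is active, with $V_0=\{1,2\}$ and $N=A$.

\emph{Recursive step.} Let $T=(F,J,g)$ be active. Apply Proposition~\ref{prop:imit} to its pair $(V_0,N)$, and put
\[
T_\ell=(F\setminus J_\ell,\ J\cup J_\ell,\ gL_\ell).
\]
Let $\mathcal A$ be the set of edges outside $N$ that have an endpoint in $W$. If $H\supseteq F\cup J$ avoids $\mathcal A$, then the integrand in $\Lambda_T(h_H)$ depends on $X_W$ only through $y_N(X)$. So \eqref{eq:imit} gives $\Lambda_T(h_H)=\sum_\ell\Lambda_{T_\ell}(h_H)$. If $H\not\supseteq F\cup J$, both sides vanish. By \eqref{eq:ie}, the following identity therefore holds on all centered functions:
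\begin{equation}\label{eq:recur}
\Lambda_T=\sum_\ell\Lambda_{T_\ell}-\sum_{\emptyset\ne A\subseteq\mathcal A}(-1)^{|A|}\Big(\Lambda_{T+A}-\sum_\ell\Lambda_{T_\ell+A}\Big).
\end{equation}
Declare the terms $T_\ell$ \emph{final}. The term $T+A$ is active with the pair $(V_0,N\cup A)$, and the term $T_\ell+A$ is active with the pair $(V_0\cup W,A)$.

The new active terms have strictly larger supports. A term whose support has more than $D$ edges vanishes on all $h_H$ with $|H|\le D$, and we discard it. Repeated use of \eqref{eq:recur} thus ends in a finite signed sum of final terms. Let $u$ be the corresponding signed sum of the $u_T$. By Lemma~\ref{lem:rep}, $\E[uh(Y)]=\E[xh(Y)]$ for every $h$ of coordinate degree at most $D$.

\emph{Norm of the certificate.} Consider a final term $T=(F,J,g)$ whose support has $m$ edges and $n$ vertices other than $1$ and $2$. Its function has the form $g=xL^{(1)}\cdots L^{(s)}$. Here $L^{(i)}$ comes from an application of Proposition~\ref{prop:imit} with edge set $N_i$, new vertices $W_i$ and imitated edges $J^{(i)}$. The sets $N_i$ partition the support, and the sets $W_i$ partition the $n$ vertices. In particular, $n\le m$ and
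\[
|F|+2|J|=\sum_i\big(|N_i|+|J^{(i)}|\big).
\]
The factors preceding $L^{(i)}$ depend on neither $X_{W_i}$ nor $U_{J^{(i)}}$, and \eqref{eq:cost} is uniform in the frozen frames. Integrating the factors in reverse order and using Lemma~\ref{lem:rep}, we obtain
\[
\E u_T^2\le(2m)^{Cm}K^{-\delta m-n}.
\]

An occurrence of a final term with a given support is specified by the ordered partition of that support into the successive sets $A$, together with one of at most $m+2$ choices at each step. So there are at most $m^m(m+2)^m$ occurrences. The number of supports with given $m$ and $n$ is at most $K^n(m+2)^{2m}$. Using the triangle inequality within each support and orthogonality between supports,
\[
\E u^2\le\sum_{m=1}^D\sum_{n=0}^mK^n(2m)^{Cm}K^{-\delta m-n}\le\sum_{m\ge1}\big((2D)^{C}K^{-\delta}\big)^m.
\]
For $c=\delta/(3C)$, $D\le K^c$ and large $K$, this is at most $K^{-\delta/2}$. The Cauchy--Schwarz inequality gives $(\E[xh])^2\le K^{-\delta/2}\E h^2$, and hence $\E(h-x)^2\ge\E x^2-K^{-\delta/2}$. Each of the four entries of $G_{12}$ is an admissible $x$. Summing over them gives the bound on $\mathrm{MMSE}_D$.
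\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(b)]
Let $\mu$ be the law of the random prism from the proof of Theorem~\ref{thm:rec}(a), rooted at images $1$ and $2$. It has $D=3b/2$ edges and is $q$-spread with $q/p\to0$. Let $\widehat G(Y_H)$ be the block $G'_{12}$ of a measurably chosen solution on $H$, or zero if there is no solution. The estimator
\[
h=p^{-D}\sum_H\mu(H)\,\widehat G(Y_H)
\]
has coordinate degree at most $D$. By Proposition~\ref{prop:cert}, almost surely $h=\xi G_{12}$, where $\xi=p^{-D}\sum_H\mu(H)\prod_{e\in H}\beta_e$. We have $\E\xi=1$ and
\[
\E\xi^2=\sum_{H,H'}\mu(H)\mu(H')p^{-|H\cap H'|}\le\max_H\sum_{S\subseteq H}(q/p)^{|S|}=(1+q/p)^D\to1.
\]
Since $\xi$ is independent of $X$, it follows that $\E\|h-G_{12}\|_F^2=\frac43\operatorname{Var}\xi\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:it}}\label{app:it}

\begin{proof}
If $p\ge(1+\varepsilon)\log K/K$, the inlier graph is $4$-connected with probability tending to one \cite{boll}. Search for any $4$-connected graph $H$ on all $K$ images that has a solution. Each $H-i$ is $3$-edge-connected and hence rigid. By Proposition~\ref{prop:cert}, the solution has the true Gram matrix.

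If $p\le(1-\varepsilon)\log K/K$, then with probability tending to one some image $i$ has no inlier edge \cite{boll}. Given such an inlier graph, $X_i$ is independent of the observations and of the other frames. For $j\ne i$, the conditional law of $G_{ij}$ then has no atoms, so no estimator returns it exactly with positive probability.
\end{proof}

\end{document}
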